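# The Price of Memorization for Optimal Transport Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model trained on presampled latent variables can reproduce its training data without collapsing onto them. Chae, Kim and Kim recently used this idea to argue that benign overfitting can occur when a generator learns the optimal transport map. We ask whether the learned generator can itself be an optimal transport map, that is, the gradient of a convex function. Let the latent and data distributions be any two distributions on $\mathbb R^d$ with densities and finite second moments, and draw $n$ samples from each. We prove that, for fixed $d$ and large $n$, every such generator that maps presampled latents to a fixed fraction of the data has total variation and Jensen–Shannon errors bounded away from zero. For each fixed fraction in $(0,1)$, the least possible error is $2^{-d/2}$ up to a factor polynomial in $d$, whatever the two distributions are. The same order holds, in expectation, for reproducing all the data from $32dn$ latents. In contrast, for a Gaussian location model with $\log n\ll d\ll n$, an exactly interpolating optimal transport map is consistent.

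## 1 Introduction

In regression, a model can fit noisy training data exactly and still generalize, a phenomenon called *benign overfitting* [2]. For diffusion models trained with fresh noise, recent results point the other way [10, 23]. Chae, Kim and Kim [5] proposed to avoid the conflict by fixing finitely many latent variables in advance. The generator must then reproduce the training data only at those latents, and it is free elsewhere.

Their theory pairs latents with data by discrete optimal transport (OT) and fits a random feature model to the pairs. Under a Gaussian universality ansatz, a spectral condition and a positive ridge parameter, they show that the fit converges to the population OT map in mean square. The generated distribution therefore converges in Wasserstein distance.

Two improvements suggest themselves. First, the target is an OT map, so one would like the estimate to be one too. The OT generators that motivate their construction impose this through convex potentials [16, 18]. Second, their definition of generalization also admits the Jensen–Shannon divergence, which Wasserstein convergence does not control. This leads to our question:

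> *How well can a generator generalize if it is an optimal transport map and memorizes its training data at presampled latents?*

We show that the two improvements are incompatible in fixed dimension, and we determine the exponential order of the obstruction. Throughout, both distributions have densities and finite second moments. We use no ansatz. Our contributions are as follows.

- In Section 3, we prove that an OT generator that memorizes a fixed fraction $\theta$ of $n$ data points from $n$ latents has error at least $c\,\theta^{2+12/d}d^{-17}2^{-d/2}$ for large $n$. The bound holds for every architecture and training rule, even one that knows the data distribution. Under additional regularity, exact interpolation also forces squared Wasserstein error of order at least $n^{-2/d}$.
- In Section 4, we construct OT generators with error $O_\theta(2^{-d/2})$ for every $\theta<1$. With $32dn$ latents, we memorize all the data at expected error $O(2^{-d/2})$. We also give an exact interpolant that attains the parametric rate in a Gaussian location model when $d\ge C\log n$.

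## 2 Background

### 2.1 Presampled latents: Population and empirical risks

Let $\xi$ be the latent distribution and $\nu$ the data distribution. We make the following assumption throughout.

**Assumption 2.1.** The distributions $\xi$ and $\nu$ on $\mathbb R^d$ have Lebesgue densities $f$ and $g$ and finite second moments. The samples $z_1,z_2,\ldots\sim\xi$ and $x_1,x_2,\ldots\sim\nu$ are all independent.

Let $\hat\xi$ and $\hat\nu$ be the empirical distributions of $z_1,\dots,z_\ell$ and $x_1,\dots,x_n$. Unless stated otherwise, $\ell=n$. As in [5], a divergence $\mathsf D$ assigns to a generator $G$ the population risk $\mathsf D(G_\sharp\xi,\nu)$ and the fully discrete empirical risk $\mathsf D(G_\sharp\hat\xi,\hat\nu)$.

We use total variation, the Jensen–Shannon divergence, and the squared Hellinger distance $\mathsf H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. They satisfy
$$\tfrac14\mathsf H^2\le \mathsf{JS}\le\mathsf{TV}.$$
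We prove lower bounds for $\mathsf H^2$ and upper bounds for $\mathsf{TV}$, so these results cover all three.

The number of memorized data points is
$$\operatorname{mem}(G)=\#\{j\le n:\ x_j=G(z_i)\text{ for some }i\le\ell\}.$$
When $\ell=n$, we have $\mathsf{TV}(G_\sharp\hat\xi,\hat\nu)=1-\operatorname{mem}(G)/n$.

The letters $c,C$ denote positive absolute constants. We write $|A|$ for Lebesgue measure and $\omega_d$ for the volume of the unit ball. *Eventually* means almost surely for all sufficiently large $n$, with $d,\xi,\nu$ fixed.

### 2.2 Brenier generators

By Brenier's theorem, the quadratic OT map from $\xi$ to $\nu$ is $G^*=\nabla\varphi^*$ for a convex function $\varphi^*$. We study generators of the same form.

**Definition 2.2.** A map $G$ is a *Brenier generator* if there is a lower semicontinuous convex function $\varphi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ such that $G(z)\in\partial\varphi(z)$ for $\xi$-almost every $z$ and for every presampled latent.

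This class contains the gradients of input convex networks of any size. It also contains every quadratic OT map out of $\xi$ that is continuous at the presampled latents. The condition at the latents only excludes memorizing by arbitrary changes on a null set.

Subgradients are cyclically monotone. Hence, for $\ell=n$, a Brenier generator with zero empirical risk must interpolate exactly the discrete OT pairing used in [5].

## 3 Memorization Forces a Positive Error in Fixed Dimension

### 3.1 The one-dimensional case

Let $\xi=\nu$ be uniform on $[0,1]$. An interpolating Brenier generator is nondecreasing and sends the $i$th smallest latent $z_{(i)}$ to the $i$th smallest data point $x_{(i)}$. It gives the interval $(x_{(i)},x_{(i+1)})$ mass at most $z_{(i+1)}-z_{(i)}$. Therefore
$$\mathsf{TV}(G_\sharp\xi,\nu)\ge\sum_i\big((x_{(i+1)}-x_{(i)})-(z_{(i+1)}-z_{(i)})\big)_+ .$$
By the representation of uniform spacings through exponential variables, the right side tends to $1/2$ in probability.

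In higher dimensions, sample points do not separate space, and mass can move around them. Convexity nevertheless leaves an obstruction.

### 3.2 A distribution-free lower bound

**Theorem 3.1.** *Under Assumption 2.1, let $\ell=n$ and fix $\theta\in(0,1]$. Eventually, every Brenier generator with $\operatorname{mem}(G)\ge\theta n$ satisfies*
$$\mathsf H^2(G_\sharp\xi,\nu)\ \ge\ c\,\theta^{2+12/d}\,d^{-17}\,2^{-d/2}.$$

Taking $\theta=1$ shows that no sequence of interpolating Brenier generators is consistent in total variation or Jensen–Shannon divergence. The constant does not depend on $\xi$ or $\nu$, although the required sample size does.

The exponent has a simple explanation, which Appendix B makes rigorous. Suppose that the densities are constant and $G^*$ is the identity. A typical memorized pair $(z_i,x_j)$ is at distance at least about $r$, where a ball of radius $r$ has mass $1/n$. To make $x_j$ a subgradient at $z_i$, the potential must fall by $a$ at $z_i$ and rise by $b$ at $x_j$, with $a+b\ge r^2/2$.

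Convexity spreads these changes over balls of radii $\sqrt{2a}$ and $\sqrt{2b}$. One of the radii is at least $r/\sqrt2$, so each pair disturbs mass $2^{-d/2}/n$. The proof shows that these disturbances are visible in the generated density, and that slowly varying deformations cannot shorten the pairs first.

### 3.3 Interpolation and the Wasserstein rate

Chae, Kim and Kim analyze the risk $\mathcal R(G)=\mathbb E_{z\sim\xi}\|G(z)-G^*(z)\|^2$. For this risk, interpolation limits the rate of convergence.

**Theorem 3.2.** *Suppose in addition that $\lambda^{-1}I\preceq D^2\varphi^*\preceq\lambda I$ on $\mathbb R^d$, and that $f$ lies between two positive constants on some ball. Let $\ell=n$. There is $c'=c'(\xi,\nu)>0$ such that, eventually, every Brenier generator with $G_\sharp\hat\xi=\hat\nu$ satisfies*
$$\lambda^2\,\mathcal W_2^2(G_\sharp\xi,\nu)\ \ge\ \mathcal R(G)\ \ge\ c'n^{-2/d}.$$

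The theorem applies to any two nondegenerate Gaussians. There, a fitted affine map has risk $O(1/n)$, while for $d\ge5$ returning a random training point has squared Wasserstein error of order $n^{-2/d}$. Interpolating Brenier generators cannot improve on the latter rate.

## 4 Brenier Generators That Attain the Exponent

### 4.1 Editing the optimal potential

Let $\psi^*$ be the convex conjugate of $\varphi^*$, and define the *Fenchel gap*
$$F(z,x)=\varphi^*(z)+\psi^*(x)-\langle z,x\rangle\ge0 .$$
A *matching* is a set of pairs $(i,j)$ in which no latent or data point is repeated. The next lemma converts a matching with dual variables into a generator.

**Lemma 4.1.** *Let $M$ be a nonempty matching. Suppose that numbers $a_i,b_j$, indexed by the matched points, satisfy $a_i+b_j\le F(z_i,x_j)$, with equality on $M$. Then some Brenier generator has $G(z_i)=x_j$ for all $(i,j)\in M$ and*
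$$\mathsf{TV}(G_\sharp\xi,\nu)\le \xi\Big(\bigcup_j\{F(\cdot,x_j)<b_j\}\Big)+\sum_i\nu\{F(z_i,\cdot)<a_i\}.\tag{1}$$

### 4.2 The trade-off in fixed dimension

Splitting the gap of a short pair equally between its two ends gives the factor $2^{-d/2}$.

**Theorem 4.2.** *Under Assumption 2.1, let $\ell=n$ and fix $\varepsilon\in(0,1)$. Let $T_n(\varepsilon)$ be the infimum of $\mathsf{TV}(G_\sharp\xi,\nu)$ over Brenier generators with $\mathsf{TV}(G_\sharp\hat\xi,\hat\nu)\le\varepsilon$. Eventually,*
$$c\,(1-\varepsilon)^{14}d^{-17}\,2^{-d/2}\ \le\ T_n(\varepsilon)\ \le\ (10/\varepsilon)^{10/\varepsilon}\,2^{-d/2}.$$

With more latents, still linear in number, every data point can be memorized at the same exponential price.

**Theorem 4.3.** *Under Assumption 2.1, let $\ell=32dn$. Eventually, every Brenier generator with $\operatorname{mem}(G)=n$ has $\mathsf H^2(G_\sharp\xi,\nu)\ge c\,d^{-19}2^{-d/2}$. Conversely, there are Brenier generators $G_n$ with $\operatorname{mem}(G_n)=n$ and*
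$$\limsup_{n\to\infty}\ \mathbb E\,\mathsf{TV}\big((G_n)_\sharp\xi,\nu\big)\le C\,2^{-d/2}.$$

The constructions use $G^*$, but a learner does not need to know it. A kernel density estimate $\tilde\nu_n$ with suitable bandwidths satisfies $\mathsf{TV}(\tilde\nu_n,\nu)\to0$ almost surely for every density [9]. Among Brenier generators with the required memorization count, choose one that minimizes $\mathsf{TV}(G_\sharp\xi,\tilde\nu_n)$ to within $1/n$. By the triangle inequality, its population risk is within $o(1)$ of the optimum. We make no claim about computational cost.

### 4.3 Benign overfitting in high dimension

When the dimension grows with $n$, exact interpolation can be harmless.

**Proposition 4.4.** *Let $\xi=\mathcal N(0,I_d)$ and $\nu=\mathcal N(\mu,I_d)$ with $\mu$ unknown. If $\ell=n\ge100$ and $d\ge C\log n$, there is a Brenier generator, determined by the samples, such that $G_\sharp\hat\xi=\hat\nu$ and $\mathbb E\,\mathsf{TV}(G_\sharp\xi,\nu)\le\sqrt{d/n}$.*

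## 5 Conclusion

For distributions with densities, presampling does not remove the memorization–generalization trade-off among OT maps. In total variation and Jensen–Shannon divergence, it reduces the large-sample price of memorizing a fixed fraction $\theta\in(0,1)$ of the data to $2^{-d/2}$, up to polynomial factors.

We have not optimized those factors. At the endpoint with exactly $n$ latents and zero empirical risk, we prove the fixed-dimensional lower bound but not a matching upper bound. Our lower bounds use convexity, so they do not cover general flows or the unconstrained random feature models of [5].

## A Further Related Work

### A.1 Limits of benign overfitting

Rakhlin and Zhai [22] proved that Laplace kernel interpolation is inconsistent in fixed dimension, and Haas et al. [13] showed that sufficiently narrow spikes restore consistency. Theorem 3.2 follows the idea of summing local errors around training points, with monotonicity in place of a norm bound. Theorem 3.1 needs a different argument, because the pairing errors themselves shrink with $n$.

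Farghly et al. [10] give architecture-independent obstructions for score matching with noise integrated out. Urfin et al. [23] describe a passage from benign to malign overfitting as the number of noise draws per data point grows. Our obstruction is already present with one latent per data point.

### A.2 Estimating transport maps

Continuous cyclically monotone extensions of the discrete OT pairing can converge to $G^*$ [7]. Under Assumption 2.1, Theorem 3.1 shows that the distributions they generate cannot converge to $\nu$ in total variation.

Earlier lower bounds concern worst-case targets [1, 14], a particular nearest-neighbor estimator [21], or potentials with finitely many affine pieces [12]. We know of no earlier lower bound that covers all interpolating Brenier maps at a fixed target.

### A.3 Sources of the techniques

Controlling a Hessian by the deficit in a trace–determinant inequality comes from quantitative transport inequalities [6, 11]. Related stability results for the Monge–Ampère equation appear in [8, 15]. Comparing metric entropy with the probability of fitting random data is familiar from [3]. The penalized matching in Theorem 4.2 is a discrete form of partial transport [4]. Lemma 4.1 adapts Rockafellar's construction of a potential from supporting planes.

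## B Missing Details for Section 3

### B.1 Preliminaries

We use three standard facts about finite convex functions; see [20] and [24, Chapters 11 and 14].

- **(F1)** Such a function $\varphi$ has a second-order expansion almost everywhere. Its pointwise Hessian $D^2\varphi$ is the absolutely continuous part of its distributional Hessian, which is a positive semidefinite matrix measure. Write $J_\varphi=\det D^2\varphi$. Let $\Delta\varphi$ be the trace measure and $\Delta^{\rm s}\varphi$ its singular part.
- **(F2)** If $Q$ is a Borel set of points with such an expansion and $\zeta\ge0$, then $\int_Q\zeta(\nabla\varphi)J_\varphi=\int_{\nabla\varphi(Q)}\zeta$. The images of disjoint sets under $\partial\varphi$ meet in a null set.
- **(F3)** If $Q$ is compact and $O\supset\partial\varphi_0(Q)$ is open, then $\partial\varphi(Q)\subset O$ for all convex $\varphi$ uniformly close enough to $\varphi_0$ on a fixed neighborhood of $Q$.

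We also use McDiarmid's inequality with the Borel–Cantelli lemma. If a function of $O(n)$ independent points changes by at most $b_n$ when one point changes, then it is almost surely within $o(nb_n)$ of its mean.

Define the local Hellinger error
$$h_\varphi(Q)=\xi(Q)+\nu(\partial\varphi(Q))-2\int_Q\sqrt{f\,g(\nabla\varphi)\,J_\varphi}.$$
By (F2), this is a nonnegative measure. The part of $\xi$ on $\{J_\varphi=0\}$ is pushed to a singular measure. The rest has density $f(z)/J_\varphi(z)$ at $\nabla\varphi(z)$. Thus the integral above, taken over $\mathbb R^d$, is the Hellinger affinity, and
$$h_\varphi(\mathbb R^d)\le\mathsf H^2\big((\nabla\varphi)_\sharp\xi,\nu\big).\tag{2}$$

Put $q(y)=\|y\|^2/2$ and $\chi(t)=t^2/(1+t)$. On $[0,\infty)$, the function $\chi$ is convex, increasing and 1-Lipschitz. Using the operator norm for matrices, define
$$\mathcal E_\varphi(Q)=\int_Q\chi(\|D^2\varphi-I\|)+\Delta^{\rm s}\varphi(Q).$$

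### B.2 Three deterministic lemmas

The first lemma shows that density error controls the Hessian. Its linear dependence on $h_\varphi$ is what preserves the exponent $d/2$.

**Lemma B.1.** *Let $K$ be a closed ellipsoid centered at $0$, let $m>0$, and let $\alpha,\beta\ge0$ have sum $1$. Suppose that $\varphi$ is finite and convex and that*
$$\sup_{2K}|\varphi-q|\le\gamma,\qquad\int_{2K}\big(|f/m-\alpha|+|g/m-\beta|\big)\le\gamma.\tag{3}$$
*Then $\partial\varphi(K)\subset(1+o(1))K$, $\ \Delta\varphi(K)\le d|K|+o(1)$, and*
$$\mathcal E_\varphi(K)\le36d\,h_\varphi(K)/m+o(1).$$
*Here $o(1)$ depends only on $K,\gamma$ and tends to zero with $\gamma$.*

*Proof.* The inclusion follows from (F3). The bound on $\Delta\varphi(K)$ follows by testing against smooth cutoffs of $K$. By (F2), $\int_KJ_\varphi\le|K|+o(1)$.

If $x\in K$ is farther than $2\sqrt\gamma$ from $\partial K$, then $\varphi-\langle x,\cdot\rangle$ attains its minimum over $K$ in the interior. So $x\in\partial\varphi(K)$. It follows that
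$$\xi(K)+\nu(\partial\varphi(K))\ge m(|K|-o(1)).$$
By Cauchy–Schwarz, (F2) and $(\sqrt a-\sqrt b)^2\le|a-b|$, replacing $f,g$ by $m\alpha,m\beta$ changes the integral in $h_\varphi(K)$ by $m\cdot o(1)$. Since $2\sqrt{\alpha\beta}\le1$,
$$A_0:=\int_K(1-\sqrt{J_\varphi})\le h_\varphi(K)/m+o(1).\tag{4}$$

For $B\succeq0$ and $t=\sqrt{\det B}$, set
$$\Psi(B)=\operatorname{tr}B-d+8d(t-1)^2-2(t-1).$$
We claim that $\chi(\|B-I\|)\le2\Psi(B)$. If $t<1/2$, then $\Psi(B)\ge\operatorname{tr}B+d\ge\|B-I\|$. If $t\ge1/2$, then $t-1-\log t\le2(t-1)^2$. In terms of the eigenvalues $b_i$ of $B$, this gives
$$\Psi(B)\ge\sum_i(b_i-1-\log b_i)\ge\tfrac12\sum_i\chi(|b_i-1|),$$
which proves the claim.

Finally, $\int_K(\sqrt{J_\varphi}-1)^2\le2A_0+o(1)$. Therefore
$$\tfrac12\mathcal E_\varphi(K)\le\int_K\Psi(D^2\varphi)+\Delta^{\rm s}\varphi(K)\le(16d+2)A_0+o(1).$$
Now apply (4). □

The second lemma passes from the Hessian to the values of the potential.

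**Lemma B.2.** *Let $P$ be an open cube of side $s$, let $u=\varphi-q$, and let $p_P$ be the mean of $\nabla u$ on $P$. There is an affine function $l_P$ with slope $p_P$ such that*
$$\int_P\chi\Big(\frac{|u-l_P|}{(ds)^2}\Big)\le\mathcal E_\varphi(P).$$

*Proof.* Let $\Phi$ be a smooth scalar or vector function with mean $\bar\Phi$ on $P$. Join two independent uniform points by changing one coordinate at a time. Each of the $d$ increments of $\Phi$ is at most $s$ times the average of $\|D\Phi\|$ on a uniformly distributed axis-parallel chord. Jensen's inequality gives
$$\int_P\chi\big(\|\Phi-\bar\Phi\|/(ds)\big)\le\int_P\chi(\|D\Phi\|).$$
For smooth $u$, apply this to $\Phi=\nabla u$ and then to $\Phi=(u-\langle p_P,\cdot\rangle)/(ds)$.

For general $u$, mollify and work on a smaller concentric cube. By Jensen's inequality and $\chi(a+b)\le\chi(a)+b$, the integral of $\chi(\|D^2u\|)$ for the mollified function is at most $\mathcal E_\varphi(P)$. Pass to the limit and let the smaller cube increase to $P$. □

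The third lemma shows that a pair of length $\sqrt2R$ disturbs a fixed fraction of a ball of radius $R$.

**Lemma B.3.** *Let $l$ be affine with slope $p$, and put $U=\varphi-q-l$. Suppose that $x\in\partial\varphi(z)$ and that $e=x-z-p$ satisfies $\|e\|\ge\sqrt2R$. Then $|U|\ge R^2/(16d^2)$ on a set $E\subset B(z,5dR)$ with $|E|\ge\omega_dR^d/4$. Moreover, $E\subset B(z,R)$ or $E\subset B(x-p,R)$.*

*Proof.* Let $t=1-1/(2d)$, so that $t^d\ge1/2$.

Suppose first that $U(z)\le-R^2/2$. For $y'\in B(z,R)$ and $y=z+t(y'-z)$, convexity of $\varphi$ gives
$$U(y)-tU(y')\le(1-t)U(z)+\tfrac12t(1-t)R^2\le-\frac{R^2}{8d^2}.$$
Thus $y$ or $y'$ lies in $E=B(z,R)\cap\{|U|\ge R^2/(16d^2)\}$. Consequently $\omega_dR^d\le(1+t^{-d})|E|\le3|E|$.

Suppose now that $U(z)>-R^2/2$. The subgradient inequality gives
$$U(y)\ge-\tfrac12R^2+\langle e,y-z\rangle-\tfrac12\|y-z\|^2=-\tfrac12R^2+\tfrac12\|e\|^2-\tfrac12\|y-(x-p)\|^2 .$$
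If $\|e\|\le4dR$, take $E=B(x-p,tR)$. There $U\ge(1-t^2)R^2/2\ge R^2/(4d)$.

If $\|e\|>4dR$, let $E$ be the part of $B(z,R)$ where $\langle e/\|e\|,y-z\rangle\ge R/(2d)$. This set contains a half-ball of radius $tR$, and $U\ge R^2$ on it. □

### B.3 A local lower bound

Let $\operatorname{mem}_\varphi(Q)$ be the largest size of a matching whose pairs satisfy $z_i\in Q$ and $x_j\in\partial\varphi(z_i)$. For a small absolute constant $c_1$, put
$$\eta(\kappa)=c_1d^{-17}2^{-d/2}\kappa^{2+12/d}.$$

Fix a finite convex function $\varphi_0$, and set $W=f+g(\nabla\varphi_0)J_{\varphi_0}$. By (F2), $\int W\le2$. Call $z_0$ *regular* if:

- $\varphi_0$ has a second-order expansion at $z_0$ with Hessian $A\succ0$;
- $z_0$ is a Lebesgue point of $f$ and $W$, and $f(z_0)>0$;
- $x_0=\nabla\varphi_0(z_0)$ is a Lebesgue point of $g$.

For a closed ball $Q$ centered at $z_0$, write $w(Q)=W(z_0)|Q|$. Neighborhoods of functions refer to locally uniform convergence.

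**Proposition B.4.** *Let $z_0$ be regular and $\kappa\in(0,1]$. For every sufficiently small closed ball $Q$ centered at $z_0$, there is a neighborhood $\mathcal V$ of $\varphi_0$ such that, eventually, all finite convex $\varphi\in\mathcal V$ satisfy*
$$\operatorname{mem}_\varphi(Q)\ge\kappa\,n\,w(Q)\quad\Longrightarrow\quad h_\varphi(Q)\ge\eta(\kappa)\,w(Q).$$

*Proof.* **Step 1: Normalization.** Let $\rho$ be the radius of $Q$. Apply the changes
$$z\mapsto\frac{A^{1/2}(z-z_0)}\rho,\qquad x\mapsto\frac{A^{-1/2}(x-x_0)}\rho,\qquad\varphi\mapsto\frac{\varphi-\varphi_0(z_0)-\langle x_0,\cdot-z_0\rangle}{\rho^2}.$$
They preserve subgradient pairs and $h_\varphi$. They take $Q$ to an ellipsoid $K$ that does not depend on $\rho$. We keep the same names for the transformed objects and put $w=w(Q)$ and $m=w/|K|$.

By regularity, for any $\gamma>0$ we may take $\rho$ and then $\mathcal V$ small enough that (3) holds for all $\varphi\in\mathcal V$, with $\alpha=f(z_0)/W(z_0)$. We take $\gamma$ small in terms of $K,d,\kappa$. In particular,
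$$\partial\varphi(K)\subset K^+:=(1+1/d)K,\qquad\Delta\varphi(K)\le(d+1)|K|.$$

Let $c_0=1/500$ and $k=\kappa nw$. Define $R,v,L,\sigma,s$ by
$$v=\omega_dR^d=\frac{c_0\kappa\,2^{-d/2}}{nm},\qquad L=\lceil10^7d\kappa^{-3/d}\rceil,\qquad\sigma=10dL,\qquad s=\sigma R.$$
Consider the $L$ grids of cubes of side $s$ obtained by shifting a fixed grid by multiples of $10dR(1,\dots,1)$.

**Step 2: Removing exceptional pairs.** Call a latent *typical* if it lies in $K\cap\{f\le2m\}$. Call a data point typical if it lies in $K^+\cap\{g\le2m\}$. These events have probabilities at most $2w$ and $6w$.

By (3), the atypical parts of $K$ and $K^+$ each have mass at most $2\gamma m$. For small $\gamma$, they eventually contain at most $k/8$ sample points in total. Since $s\to0$, eventually at most $k/8$ latents lie within $\sqrt d\,s$ of $\partial K$.

Suppose that $\operatorname{mem}_\varphi(K)\ge k$, and discard the pairs that involve these points. Each coordinate of a latent is within distance less than $5dR$ of a grid hyperplane for at most one shift. Since $d/L\le1/4$, some grid leaves at least $k/2$ typical pairs for which $B(z_i,5dR)$ lies in a grid cube $P\subset K$.

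**Step 3: Counting the possible slopes.** Fix a grid. At most $T=|K|/s^d$ of its cubes lie in $K$. Since $K$ is convex, they form $O(n^{1-1/d})$ unbroken rows in the first coordinate direction.

The Hessian measure of $\varphi-q$ has mass at most $\Delta\varphi(K)+|K|\le3d|K|$ on $K$. Summing over consecutive cubes in all rows therefore gives
$$\sum\|p_P-p_{P'}\|\le2s^{1-d}\cdot3d|K|=6dsT .$$

Round each $p_P$ to $\hat p_P\in d^{-3/2}R\,\mathbb Z^d$, with error at most $R/d$. In lattice units, the increments along the rows form an integer vector with at most $dT$ entries and $\ell^1$ norm at most $B\,dT$, where $B=7d^2\sigma$. The number of such vectors is at most
$$e^{dT}\Big(\sum_{a\in\mathbb Z}e^{-|a|/B}\Big)^{dT}\le\big(e(1+2B)\big)^{dT}\le\sigma^{2dT}.$$
The slopes are bounded independently of $n$ and $\varphi$. So the first rounded slope in each row has $O(n)$ possible values, and these contribute a factor $e^{o(n)}$ in total.

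We have $T/k=\omega_d2^{d/2}/(c_0\kappa^2\sigma^d)\le3^d/(c_0\kappa^2\sigma^d)$. Also $d\log\sigma\le3\sigma^{d/3}$ and $\sigma\ge10^8\kappa^{-3/d}$. Hence
$$2dT\log\sigma\le3000\cdot3^d\cdot10^{-16d/3}\,k\le k/8.$$
Thus the grid and its rounded slopes belong to a deterministic family of size at most $e^{k/8+o(n)}$.

**Step 4: Few pairs are short.** Call a remaining pair with $z_i\in P$ *short* if $\|x_j-z_i-p_P\|<\sqrt2R$. A short pair satisfies
$$\|x_j-z_i-\hat p_P\|\le(1+1/d)\sqrt2R.\tag{5}$$
Fix a member of the family from Step 3. A given pair of indices is typical and satisfies (5) with probability at most
$$2w\cdot2m\cdot e\,2^{d/2}v=4ec_0k/n^2.$$
These events are independent for disjoint pairs. With $j_0=\lceil k/4\rceil$, the probability that $j_0$ disjoint pairs of this kind exist is at most
$$\frac{n^{2j_0}}{j_0!}\Big(\frac{4ec_0k}{n^2}\Big)^{j_0}\le(16e^2c_0)^{j_0}\le e^{-k/4}.$$
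Take a union bound over the family, and recall that $k$ is proportional to $n$. Eventually, for all $\varphi\in\mathcal V$ simultaneously, at most $k/4$ of the remaining pairs are short. At least $k/4$ are not short.

**Step 5: The disturbed sets have little overlap.** Define
$$O_z=\int\Big(\sum_{z_i\text{ typical}}\mathbf 1_{B(z_i,R)}-1\Big)_+,$$
and define $O_x$ in the same way from the typical data points. Bounding these by sums of pairwise intersections gives
$$\mathbb E(O_z+O_x)\le\tfrac12n^2(2w+6w)(2m)v^2\le8c_0kv.$$
Changing one point changes $O_z+O_x$ by at most $v$. So eventually $O_z+O_x\le9c_0kv$.

Apply Lemma B.3, with $l=l_P$, to each remaining pair that is not short. Each resulting set lies in its cube $P$. At least $k/8$ of the sets are of the same type: all lie in the balls $B(z_i,R)$, or all lie in the balls $B(x_j,R)-p_P$.

Within one cube the translation is common to all these balls. Sets in different cubes are disjoint, and no sample point is used twice. Since $t\mapsto(t-1)_+$ is superadditive, the total volume lost to overlap is at most $O_z+O_x$. Therefore
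$$\sum_{P\subset K}\Big|\Big\{y\in P:\ |\varphi-q-l_P|\ge\frac{R^2}{16d^2}\Big\}\Big|\ \ge\ \frac{kv}{32}-9c_0kv\ \ge\ \frac{kv}{80}=\frac{c_0\kappa^22^{-d/2}|K|}{80}.$$

**Step 6: Conclusion.** Lemmas B.1 and B.2 now give
$$36d\,\frac{h_\varphi(K)}m+o(1)\ \ge\ \chi\Big(\frac1{16d^4\sigma^2}\Big)\frac{c_0\kappa^22^{-d/2}|K|}{80}.$$
Since $\sigma\le Cd^2\kappa^{-3/d}$, the right side is at least $c\,d^{-16}2^{-d/2}\kappa^{2+12/d}|K|$. This does not depend on $\gamma$, so a small enough $\gamma$ absorbs the $o(1)$ term. Using $m|K|=w$ finishes the proof. □

### B.4 Proof of Theorem 3.1

**Reduction to a compact class.** Choose $H<\infty$ so that $\tau=\nu\{\|x\|>H\}$ satisfies $\tau<\theta/2$ and $8\tau\le\eta(\theta/12)$.

Let $G$ be a Brenier generator with $\operatorname{mem}(G)\ge\theta n$. Replace its potential by the supremum of its supporting affine functions with slopes of norm at most $H$. The result $\varphi$ is convex and $H$-Lipschitz, and it retains every subgradient pair with $\|x\|\le H$. Eventually, therefore, $\operatorname{mem}_\varphi(\mathbb R^d)\ge\theta n/2$.

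We have $\nabla\varphi=G$ almost everywhere on $\{\|G\|\le H\}$, and $\xi\{\|G\|>H\}\le2\mathsf H^2(G_\sharp\xi,\nu)+2\tau$. The triangle inequality for $\mathsf H$ and the bound $\mathsf H^2\le2\mathsf{TV}$ give
$$\mathsf H^2\big((\nabla\varphi)_\sharp\xi,\nu\big)\le10\,\mathsf H^2(G_\sharp\xi,\nu)+8\tau.$$

It suffices to show that, eventually, every convex $H$-Lipschitz $\varphi$ with $\operatorname{mem}_\varphi(\mathbb R^d)\ge\theta n/2$ satisfies
$$\mathsf H^2\big((\nabla\varphi)_\sharp\xi,\nu\big)\ge3\eta(\theta/12).\tag{6}$$
The convex $H$-Lipschitz functions vanishing at $0$ form a compact class. So it is enough to prove this on a neighborhood of each fixed $\varphi_0$ in the class.

**Covering.** Choose $\delta\le\theta/24$ with $1/\delta$ an integer. Let $\Omega$ be the set of regular points of $\varphi_0$. By Vitali's theorem, finitely many disjoint closed balls $Q$, centered in $\Omega$, cover $\Omega$ up to $\xi$-mass less than $\delta$. Take them small enough that Proposition B.4 applies for every $\kappa\in\{\delta,2\delta,\dots,1\}$ and that
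$$\Big|\int_QW-w(Q)\Big|<\delta\,w(Q).$$
Then $\sum_Qw(Q)\le3$ and $\xi(Q)<(1+\delta)w(Q)$.

Up to a $\xi$-null set, $\Omega^c$ consists of points of second-order differentiability at which $J_{\varphi_0}=0$ or $\nabla\varphi_0$ is not a Lebesgue point of $g$. By (F2), their image is null. Choose a compact set $S$ of these points with $\xi(\Omega\cup S)>1-\delta$, and an open set $O\supset\partial\varphi_0(S)$ with $\nu(O)<\delta$.

By (F3), $\partial\varphi(S)\subset O$ for $\varphi$ near $\varphi_0$. The strong law of large numbers then shows that eventually at most $3\delta n$ pairs of any subgradient matching have their latent outside the balls.

**Summation.** Let $\kappa_Q$ be the largest element of $\{0,\delta,\dots,1\}$ with $\operatorname{mem}_\varphi(Q)\ge\kappa_Qnw(Q)$. Eventually $\operatorname{mem}_\varphi(Q)\le(\kappa_Q+\delta)nw(Q)$; when $\kappa_Q=1$, this follows from the bound on $\xi(Q)$. Hence
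$$\sum_Q\kappa_Qw(Q)\ge\theta/2-6\delta\ge\theta/4.$$
The function $\eta$ is convex and increasing, with $\eta(0)=0$. Proposition B.4 and Jensen's inequality give
$$\sum_Qh_\varphi(Q)\ge\sum_Qw(Q)\eta(\kappa_Q)\ge3\eta(\theta/12).$$
Together with (2), this proves (6). □

### B.5 Proof of Theorem 3.2

The first inequality is the known stability bound: if $\varphi^*$ is $\alpha$-strongly convex and $\beta$-smooth, every OT map $G$ out of $\xi$ satisfies $\mathcal R(G)\le(\beta/\alpha)\mathcal W_2^2(G_\sharp\xi,\nu)$. See [1, Lemma 1] and [19]. It is trivial if $G_\sharp\xi$ has infinite second moment.

For the second inequality, note that the points $(G^*)^{-1}(x_j)$ are independent samples from $\xi$. Put $r=an^{-1/d}$. Call $z_i$ *isolated* if it lies in the concentric ball of half the given radius, and no other latent or point $(G^*)^{-1}(x_j)$ is within distance $r$.

For small fixed $a$, the expected number of isolated latents is of order $n$. They are $r$-separated, so changing one sample changes their number by $O_d(1)$. Their number is therefore eventually of order $n$.

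At an isolated latent, $e=G(z_i)-G^*(z_i)$ has norm at least $r/\lambda$. Monotonicity of $G$ gives, for $\xi$-almost every $z$,
$$\langle G(z)-G^*(z),z-z_i\rangle\ge\langle e,z-z_i\rangle-\lambda\|z-z_i\|^2.$$
Thus $\|G-G^*\|\ge r/(4\lambda)$ on the part of $B(z_i,r/(4\lambda^2))$ where $z-z_i$ makes an angle of at most $\pi/3$ with $e$. These regions are disjoint, and each has $\xi$-mass of order $r^d$. Summing gives $\mathcal R(G)\ge c'n^{-2/d}$. □

## C Missing Details for Section 4

### C.1 Proof of Lemma 4.1

Let $\Omega$ be the set of differentiability points $z$ of $\varphi^*$ such that $F(z,x_j)\ge b_j$ and $F(z_i,G^*(z))\ge a_i$ for all matched points. Let $\varphi$ be the supremum of the affine functions
$$y\mapsto\langle G^*(z),y\rangle-\psi^*(G^*(z))\quad(z\in\Omega),\qquad y\mapsto\langle x_j,y\rangle-\psi^*(x_j)+b_j\quad(j\text{ matched}).$$
Where $\varphi^*$ is finite, these equal $\varphi^*(y)-F(y,G^*(z))$ and $\varphi^*(y)-F(y,x_j)+b_j$. So $\varphi$ has subgradients throughout the interior of the domain of $\varphi^*$. This interior has full $\xi$-measure and almost surely contains the latents.

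At $z\in\Omega$, the supremum is $\varphi^*(z)$ and is attained with slope $G^*(z)$. At a matched latent $z_i$, it is $\varphi^*(z_i)-a_i$ and is attained with slope equal to the partner $x_j$. Choose $G\in\partial\varphi$ accordingly. Then $\mathsf{TV}(G_\sharp\xi,\nu)\le\xi(\Omega^c)$, which gives (1). □

### C.2 Pieces of nearly constant scale

Under Assumption 2.1, the following hold for $\xi$-almost every $z$, with $x=G^*(z)$; see [20]. The potentials $\varphi^*$ and $\psi^*$ have second-order expansions at $z$ and $x$, with Hessians $A\succ0$ and $A^{-1}$. The two points are Lebesgue points of $f$ and $g$, and $f(z)=g(x)\det A>0$.

The sublevel sets of $F(\cdot,x)$ and $F(z,\cdot)$ are convex, and after rescaling they converge to ellipsoids. Consequently, as $t\downarrow0$,
$$\xi\{F(\cdot,x)<t\}\sim\nu\{F(z,\cdot)<t\}\sim\Gamma(z)\,t^{d/2},\qquad\Gamma(z)=\frac{2^{d/2}\omega_df(z)}{\sqrt{\det A}}.\tag{7}$$

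**Lemma C.1.** *Let $\delta,\zeta\in(0,1)$. There are finitely many disjoint compact sets $S_p$ of total $\xi$-mass at least $1-\zeta$, numbers $\Gamma_p>0$, and $t_0>0$ such that the following hold, with $S_p'=G^*(S_p)$.*

1. *For $z\in S_p$, $x\in S_p'$ and $t<t_0$, both $\xi\{F(\cdot,x)<t\}$ and $\nu\{F(z,\cdot)<t\}$ are at most $\Gamma_pt^{d/2}$.*
2. *On $S_p$ we have $(1-\delta)\Gamma_p<\Gamma<\Gamma_p$. For $t<t_0$,*
$$(\xi\otimes\nu)\{(z,x)\in S_p\times S_p':F<t\}\ge(1-\delta)\Gamma_pt^{d/2}\xi(S_p).$$
3. *We have $F\ge t_0$ on $S_p\times S_{p'}'$ for $p\ne p'$.*

*Proof.* Partition the points satisfying (7) by the value of $\Gamma$ into classes with $(1-\delta)\Gamma_p<\Gamma<\Gamma_p$. Keep finitely many classes. Egorov's theorem and inner regularity give compact subsets of positive mass on which the first assertion holds.

For almost every $z\in S_p$, the first asymptotic in (7) remains true when $\xi$ is restricted to $S_p$, by Lebesgue differentiation. Fatou's lemma gives the second assertion for small $t_0$.

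On the chosen sets, $G^*$ is continuous and injective. So the $S_p'$ are compact and disjoint, with $\nu(S_p')=\xi(S_p)$. The function $F$ is lower semicontinuous and positive on the finitely many compact sets in the third assertion. □

### C.3 Proof of Theorem 4.2

The lower bound is Theorem 3.1 with $\theta=1-\varepsilon$.

For the upper bound, apply Lemma C.1 with $\delta=\zeta=\varepsilon/5$. Put $D_1=\lceil\delta^{-2}\rceil$ and $D=(eD_1)^{1/\delta}$. Work first in one piece, with
$$n_p=n\xi(S_p),\qquad t(y)=\big(y/(n\Gamma_p)\big)^{2/d}.$$
Let $V(y)$ be the maximum weight of a matching between the latents in $S_p$ and the data in $S_p'$, where a pair has weight $t(y)-F(z_i,x_j)$. Let $M_p$ attain $V(D)$.

**The matching is large.** Join the pairs with $F<t(D_1)$. The expected number of edges is at least $(1-\delta)D_1n_p$. Given a vertex, its degree is binomial with mean at most $D_1$. Its expected excess over $D_1$ is therefore at most $\sqrt{D_1}\le\delta D_1$.

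Delete excess edges on both sides. By König's edge-coloring theorem, the remaining graph is a union of $D_1$ matchings. The largest has expected size at least $(1-3\delta)n_p$, so
$$\mathbb EV(D)\ge(1-3\delta)\,n_p\,\big(t(D)-t(D_1)\big).$$
On the other hand, $V(D)\le|M_p|(t(D)-t(1))+V(1)$, and
$$\mathbb EV(1)\le\mathbb E\sum_{i,j}\big(t(1)-F(z_i,x_j)\big)_+\le n_p\int_0^{t(1)}\Big(\frac t{t(1)}\Big)^{d/2}dt\le\frac{2n_pt(1)}d,$$
where the sum is over pairs in the piece. Changing one sample changes $V(y)$ by at most $t(y)$. Thus, almost surely,
$$\liminf_n\frac{|M_p|}{n_p}\ge1-3\delta-\frac{D_1^{2/d}-1+2/d}{D^{2/d}-1}\ge1-3\delta-\frac{\log D_1+1}{\log D}=1-4\delta.$$
The second inequality uses convexity of the exponential. Hence $M=\bigcup_pM_p$ eventually has at least $(1-\varepsilon)n$ pairs.

**The edit is small.** Linear programming duality gives $u_i,v_j\ge0$ with $u_i+v_j\ge t(D)-F(z_i,x_j)$ in the piece, with equality on $M_p$. Set
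$$a_i=t(D)/2-u_i,\qquad b_j=t(D)/2-v_j.$$
These satisfy the hypotheses of Lemma 4.1 within each piece. For large $n$ they do so across pieces as well, by Lemma C.1(3).

Each matched point contributes at most $\Gamma_p(t(D)/2)^{d/2}=D2^{-d/2}/n$ to (1). The total is at most $2D\,2^{-d/2}\le(10/\varepsilon)^{10/\varepsilon}2^{-d/2}$. □

### C.4 Proof of Theorem 4.3

For the lower bound, extend the dataset to $\ell$ points, which cannot decrease $\operatorname{mem}(G)$. Then apply Theorem 3.1 with $\theta=1/(32d)$.

**Construction.** Apply Lemma C.1 with $\delta=1/2$ and $\zeta=2^{-d}$. Define $\lambda_p$ by $n\Gamma_p(2\lambda_p)^{d/2}=1/8$. Let $\lambda(z)=\lambda_p$ on $S_p$, and $\lambda(z)=0$ outside the pieces. Match all data points to distinct latents so as to minimize the total of the costs $F(z_i,x_j)-\lambda(z_i)$.

Let $b_j$ be the optimal cost minus the optimal cost after deleting $x_j$. These marginal costs form part of an optimal dual solution of the assignment problem [17]. That is, there are $u_i\ge0$ with
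$$b_j\le F(z_i,x_j)-\lambda(z_i)+u_i,$$
and equality holds on the optimal matching. Apply Lemma 4.1 with $a_i=\lambda(z_i)-u_i$. The second term of (1) is at most $2^{-d/2}/8$.

To bound the first term, add an independent latent $z_{\ell+1}$. In this enlarged problem, call $z_i$ *critical* if deleting it raises the optimal cost by more than $\lambda(z_i)$. If $F(z_{\ell+1},x_j)<b_j$ for some $j$, then $z_{\ell+1}$ is critical: match it to $x_j$ and match the other data optimally. By exchangeability, the expected first term of (1) is at most
$$\frac{\mathbb E\,\#\{\text{critical latents}\}}{\ell+1}.\tag{8}$$

**Counting critical latents.** Fix an optimal matching in the enlarged problem. Every critical latent is matched. Call $z_i\in S_p$ and $x_j\in S_p'$ *neighbors* if $F(z_i,x_j)<2\lambda_p$. Call a data point *bad* if it has no unmatched neighbor.

Suppose that $x_j\in S_p'$ is not bad, and let $z_i$ be its partner. Moving $x_j$ to an unmatched neighbor changes the cost by less than
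$$\lambda_p-F(z_i,x_j)+\lambda(z_i).$$
This has two consequences. First, if $z_i$ is critical, then $F(z_i,x_j)<\lambda_p$. The expected number of such pairs is at most $(\ell+1)2^{-d/2}/8$. Second, optimality gives $F(z_i,x_j)<\lambda_p+\lambda(z_i)$. So for large $n$, if $z_i$ lies in any piece, it is a neighbor of $x_j$.

It remains to count the bad data points. Call a latent *private* to $x_j$ if $x_j$ is its only neighbor. A private latent of a bad point is matched, and by the second consequence its partner is bad.

Let $N_{\rm bad}$ be the number of bad points, and let $N_0$ be the number of data points with at most one private latent. We obtain $2(N_{\rm bad}-N_0)\le N_{\rm bad}$, that is, $N_{\rm bad}\le2N_0$.

**Most data points have two private latents.** Condition on $x_1=x=G^*(z)\in S_p'$. For almost every such $x$, the points $z,x$ are Lebesgue points of $f\mathbf 1_{S_p}$ and $g\mathbf 1_{S_p'}$. Rescale latents and data by
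$$y=\frac{A^{1/2}(z'-z)}{2\sqrt{\lambda_p}},\qquad y'=\frac{A^{-1/2}(x'-x)}{2\sqrt{\lambda_p}}.$$
Then $F/(2\lambda_p)\to\|y-y'\|^2$ locally uniformly. By convexity of $F$ in each variable, neighbors of points in a bounded region stay in a bounded region.

The other data and the latents in the piece converge to independent homogeneous Poisson processes. Their mean counts in a unit ball are $\mu$ and $32d\mu$, where $\mu=\Gamma(z)/(8\Gamma_p)\in[1/16,1/8]$. In the limit, the private latents of $x_1$ are those in the part of $B(0,1)$ not covered by unit balls around other data points.

With probability at least $1-2^{-d}$, no other data point lies within distance $1/2$ of the origin. Each point farther away covers a fraction at most $b=(15/16)^{d/2}$ of $B(0,1)$. The sum $Y$ of these fractions has mean at most $\mu$. The exponential formula for Poisson processes gives
$$\mathbb Ee^{Y/b}\le e^{(e-1)\mu/b}\le e^{1/(4b)},\qquad\text{so}\qquad\mathbb P(Y>1/2)\le e^{-1/(4b)}.$$
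If at least half of the ball is uncovered, the number of private latents is Poisson with mean at least $d$. Including the data outside the pieces, bounded convergence gives
$$\limsup_n\frac{\mathbb EN_0}n\le2\cdot2^{-d}+e^{-1/(4b)}+(1+d)e^{-d}\le C2^{-d}.$$
So the upper limit of (8) is at most $2^{-d/2}/8+C2^{-d}$, which proves the theorem. □

### C.5 Proof of Proposition 4.4

Let $\bar x$ be the sample mean. The proof of Lemma 4.1 is deterministic, so we may apply it to the map $z\mapsto z+\bar x$, with target $\mathcal N(\bar x,I)$. Its gap is $F(z,x)=\|z+\bar x-x\|^2/2$.

Take a minimum-cost perfect matching $\pi$ and optimal dual variables, normalized so that $\min_ia_i=d/2$. The resulting generator interpolates exactly.

Each $F(z_i,x_j)$ is distributed as $(1-1/(2n))$ times a chi-square variable with $d$ degrees of freedom. With probability at least $1-2n^2e^{-cd}$, all these gaps lie in $[0.95d,1.05d]$. On that event,
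$$a_i-a_{i'}\le F(z_i,x_{\pi(i')})-F(z_{i'},x_{\pi(i')})\le0.1d.$$
Hence $a_i\le0.6d$ and $b_j\le0.55d$.

For an independent $z\sim\xi$, each of $F(z,x_j)$ and $F(z_i,z+\bar x)$ is below $0.6d$ with probability at most $e^{-cd}$. By (1), the expected total variation distance from $G_\sharp\xi$ to $\mathcal N(\bar x,I)$ is at most $4n^2e^{-cd}$.

By Pinsker's inequality, the expected distance from $\mathcal N(\bar x,I)$ to $\nu$ is at most $\frac12\sqrt{d/n}$. The sum of the two bounds is at most $\sqrt{d/n}$ when $d\ge C\log n$. □
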